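# Dvoretzky–Kiefer–Wolfowitz inequalities for the Kaplan–Meier estimator with square-root weights and optimal exponents

Claude

*Autonomous unpublished manuscript*

ABSTRACT. – In the random right censorship model, Bitouzé, Laurent and Massart bounded the tail of $\sqrt n\|(1-G)(\widehat F_n-F)\|_\infty$ by $2.5\,\mathrm e^{-2\lambda^2+C\lambda}$, with $C$ unspecified. They asked whether the weight $1-G$ can be estimated, and whether it can be replaced by its square root. We show that both changes can be made together. With the weight $(1-\widehat G_n)^{1/2}$, the tail is at most $2\,\mathrm e^{-2\lambda^2+4/\lambda^2}$ for all $\lambda>0$, and at most Massart's bound $2\,\mathrm e^{-2\lambda^2}$ for $\lambda\geqslant4$. With the true weight $(1-G)^{1/2}$ the exponent $2$ is false: for $0<\lambda<\sqrt n$, the worst-case tail lies between $(1-\lambda^2/n)^n$ and twice this number. The upper bounds hold for every $n$, $F$ and $G$.

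*Key words:* Kaplan–Meier estimator, exponential inequality, confidence band, effective sample size, supermartingale

## 1. INTRODUCTION

For the empirical distribution function $\widehat F_n$ of $n$ independent observations from $F$, the inequality of Dvoretzky, Kiefer and Wolfowitz (DKW) [6], with the constant found by Massart [13], reads
$$\mathbb P\big(\sqrt n\|\widehat F_n-F\|_\infty>\lambda\big)\leqslant2\,\mathrm e^{-2\lambda^2}.$$
Neither constant can be improved, because the tail of Kolmogorov's limit law is equivalent to the right hand side. This paper studies what becomes of the inequality under censoring, when the deviation is weighted according to its actual order of magnitude.

Throughout, the lifetimes $X_1,\dots,X_n$ and the censoring times $Y_1,\dots,Y_n$ are independent and nonnegative, with arbitrary distribution functions $F$ and $G$ respectively. The data are $W_i=X_i\wedge Y_i$ and $\delta_i=\mathbf 1_{\{X_i\leqslant Y_i\}}$. Let $r_i$ be the rank of $W_i$, deaths being placed first in case of ties and remaining ties being broken arbitrarily. The Kaplan–Meier estimators [12] of $F$ and $G$ are given by
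$$1-\widehat F_n(t)=\prod_{W_i\leqslant t}\Big(\frac{n-r_i}{n-r_i+1}\Big)^{\delta_i},\qquad 1-\widehat G_n(t)=\prod_{W_i\leqslant t}\Big(\frac{n-r_i}{n-r_i+1}\Big)^{1-\delta_i}.$$
We write $G^-$ and $\widehat G_n^-$ for the left-continuous versions.

The weak convergence of $\sqrt n(\widehat F_n-F)$ is due to Breslow and Crowley [3] and, on the whole line, to Gill [8]. It underlies the asymptotic bands of Hall and Wellner [10]. Földes and Rejtő [7] obtained an exponential bound on intervals where the probability of being at risk stays away from zero. The closest result to ours is that of Bitouzé, Laurent and Massart [2, Theorem 1]: for some absolute constant $C$ and all $\lambda>0$,
$$\mathbb P\big(\sqrt n\|(1-G)(\widehat F_n-F)\|_\infty>\lambda\big)\leqslant2.5\,\mathrm e^{-2\lambda^2+C\lambda}.\tag{1}$$
Wellner [17] examined the constant in (1) and gave numerical evidence for one of the conjectures of [2]. Goldberg [9] used this inequality to derive Hoeffding and Bernstein type bounds. More recently, Cui and Papanicolaou [4] proved variance-adaptive bounds at a fixed time. Hultberg, Zachariah and Ribeiro [11] built anytime-valid bands up to a fixed horizon when the censoring law is known, and Musta and Patilea [14] built asymptotic ones.

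Two questions about the weight in (1) are raised in [2, Sections 5.1 and 5.3]. The first is whether $G$ can be replaced by $\widehat G_n$, as a confidence band requires. The second is whether $1-G$ can be replaced by $(1-G)^{1/2}$, which is enough to keep the asymptotic variance bounded. Our main result answers both.

THEOREM 1. – *Let $n$, $F$ and $G$ be arbitrary. For all $\lambda>0$,*
$$\mathbb P\big(\sqrt n\|(1-G^-)^{1/2}(\widehat F_n-F)\|_\infty>\lambda\big)\leqslant2\,\mathrm e^{-\lambda^2},\tag{2}$$
$$\mathbb P\big(\sqrt n\|(1-\widehat G_n^-)^{1/2}(\widehat F_n-F)\|_\infty>\lambda\big)\leqslant2\,\mathrm e^{-2\lambda^2+4/\lambda^2}.\tag{3}$$
*If $\lambda\geqslant4$, then*
$$\mathbb P\big(\sqrt n\|(1-\widehat G_n^-)^{1/2}(\widehat F_n-F)\|_\infty>\lambda\big)\leqslant2\,\mathrm e^{-2\lambda^2}.\tag{4}$$

The exponent in (2) is optimal, as we show in Section 2. The second question therefore has a negative answer as it was posed, and a positive one once the weight is estimated. Both constants in (4) are optimal, since (4) reduces to Massart's inequality when there is no censoring. For $\lambda<4$ we do not prove (4) itself. We obtain the bound $2\,\mathrm e^{-2\lambda^2}$ for a slightly wider band.

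The proof of (1) uses empirical processes and bracketing entropy. We work instead with the counting process martingales of survival analysis [1, 8], and construct two explicit supermartingales. The first contains as a factor the binomial martingale which Reeve [16] used in his proof of Massart's inequality. The second is modelled on Doob's crossing probability for the Brownian bridge [5]. Each is a sum of two terms, one for each side of the band. Censoring may increase one term, but the other compensates for it.

Section 2 contains stronger forms of Theorem 1, together with the lower bounds. Section 3 gives the maximal inequality on which the proofs of Section 4 rest. Section 5 discusses the limits of the results.

## 2. UPPER AND LOWER BOUNDS FOR THE KAPLAN–MEIER ESTIMATOR

### 2.1. The true weight

For the true weight, the worst case is determined up to a factor $2$ at every sample size.

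THEOREM 2. – *For every $n$ and $0<\lambda<\sqrt n$,*
$$\Big(1-\frac{\lambda^2}n\Big)^n\leqslant\sup_{F,G}\mathbb P\big(\sqrt n\|(1-G^-)^{1/2}(\widehat F_n-F)\|_\infty>\lambda\big)\leqslant2\Big(1-\frac{\lambda^2}n\Big)^n.$$

*Proof of the lower bound.* – Let $F$ be uniform on $[1,2]$, and let $G$ give mass $1-q$ to $0$ and mass $q$ to $3$. With probability $(1-q)^n$ all observations are censored, and then $|\widehat F_n-F|(2)=1$. Since $1-G^-(2)=1-G(2)=q$, it remains to let $q$ decrease to $\lambda^2/n$. □

*Remark 1.* – The exponent $1$ is not caused by the convention used beyond the largest observation. In the same example take $q=\mu/n$, where $\mu=\lambda^2+1<n$. With probability $\mu(1-q)^{n-1}$ exactly one lifetime is observed, say $1+U$. The deviation on $[1,\max_iW_i]$ is then $U\vee(1-U)$, which exceeds $\lambda/\sqrt\mu$ with probability at least $1-\lambda^2/\mu=1/\mu$. The tail of the supremum over $t\leqslant\max_iW_i$ is thus at least $(1-\mu/n)^{n-1}$, which tends to $\mathrm e^{-1-\lambda^2}$.

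Combined with (1), Theorem 2 shows how far the weight in (1) can be enlarged under heavy censoring.

COROLLARY 1. – *Inequality (1) remains true, with another absolute constant $C$, if $1-G$ is replaced by $w(1-G)$, where $w(q)=q\vee\sqrt{q/2}$. Conversely, every nonnegative function $w$ with this property satisfies $2w(q)^2\leqslant-\ln(1-q)$ for $0<q<1$. In particular, $w(q)\leqslant(1+o(1))\sqrt{q/2}$ as $q\to0$.*

### 2.2. The estimated weight

Let $m_n(t)=n(1-\widehat G_n^-(t))$. Up to the largest observation, this is the number at risk divided by $1-\widehat F_n(t-)$, a version of the effective sample size of Peto et al. [15].

THEOREM 3. – *Assume either that $c=2$ and $\lambda>0$, or that $c=0$ and $\lambda\geqslant4$. Then, for all $n$, $F$ and $G$,*
$$\mathbb P\Big(\exists t:\ m_n(t)\,|\widehat F_n-F|(t)>\sqrt{\lambda^2m_n(t)+c}\Big)\leqslant2\,\mathrm e^{-2\lambda^2}.$$

*Remark 2.* – Equivalently, for $0<\alpha<1$, with probability at least $1-\alpha$,
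$$|\widehat F_n-F|(t)\leqslant\sqrt{\frac{\ln(2/\alpha)}{2m_n(t)}+\frac2{m_n(t)^2}}\qquad\text{for all }t\text{ such that }m_n(t)>0.$$
Apart from the last term, this is the DKW band with $m_n(t)$ in place of $n$. For $\alpha=0.05$ and $m_n(t)\geqslant100$, that term adds less than $0.6\%$ to the width.

*Remark 3.* – A bound $2\,\mathrm e^{-2\lambda^2}$ for the weight $1-\widehat G_n^-$ would give the half-width $\lambda\sqrt n/m_n(t)$. Each censored observation lowers $m_n$ by at least $1$. Our band is therefore the narrower one as soon as more than $2/\lambda^2$ observations have been censored. For $\alpha=0.05$, two are enough.

## 3. A MAXIMAL INEQUALITY

Let $\tau=\inf\{t:(1-F)(1-G)(t)=0\}\leqslant+\infty$. The following reduction is proved in Appendix A.

LEMMA 1. – *It is enough to prove the upper bounds of Theorems 2 and 3 for continuous $F$ and $G$, with $\widehat G_n$ in place of $\widehat G_n^-$, and with $t$ restricted to $[0,\tau[$.*

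Assume accordingly that $F$ and $G$ are continuous. The *state* at time $t<\tau$ consists of
$$R=\#\{i:W_i>t\},\quad x=1-\widehat F_n(t),\quad m=n(1-\widehat G_n(t)),\quad s=1-F(t),\quad g=1-G(t).$$
Initially $R=m=n$ and $x=s=g=1$. With $\rho=1-1/R$, a death changes $(R,x,m)$ into $(\rho R,\rho x,m)$, and a censoring changes it into $(\rho R,x,\rho m)$. In particular, $R=mx$ at all times. For a function $V$ of the state, set
$$\mathcal DV=-s\,\partial_sV+R\,[V(\text{after a death})-V],$$
$$\mathcal CV=-g\,\partial_gV+R\,[V(\text{after a censoring})-V],$$
the brackets being absent when $R=0$.

Let $\mathcal B$ be a Borel set of states. We call $V=\mathbf 1_{E_+}h_++\mathbf 1_{E_-}h_-$ *regular* if the following conditions hold for each fixed $(R,x,m)$.

- The sets $E_\pm$ are open in $(s,g)\in\,]0,1]^2$, and stable under an increase of $s$ or $g$.
- The function $h_\pm$ is nonnegative and continuous on $E_\pm$, and agrees on $E_\pm\setminus\mathcal B$ with a $C^1$ function of $(s,g)$.
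- $V$ is bounded when $s$ and $g$ stay away from $0$.

The derivatives in $\mathcal DV$ and $\mathcal CV$ are those of these $C^1$ functions, the indicators being treated as constants.

LEMMA 2. – *Let $V$ be regular, with initial value $V_0$. Assume that $V\geqslant1$ on $\mathcal B$, and that $\mathcal DV\leqslant0$ and $\mathcal CV\leqslant0$ outside $\mathcal B$. Then the state visits $\mathcal B$ before $\tau$ with probability at most $V_0$.*

*Proof.* – Let $\Lambda_F=-\ln(1-F)$ and $\Lambda_G=-\ln(1-G)$. The processes counting deaths and censorings have compensators $\int R\,\mathrm d\Lambda_F$ and $\int R\,\mathrm d\Lambda_G$ (see [1]). Let $T$ be the entrance time into $\mathcal B$, and fix $t<\tau$.

Between observations, the indicators can only drop from $1$ to $0$. The chain rule thus gives
$$V_{t\wedge T}\leqslant V_0+\int_0^{t\wedge T}\mathcal DV\,\mathrm d\Lambda_F+\int_0^{t\wedge T}\mathcal CV\,\mathrm d\Lambda_G+M_{t\wedge T}.$$
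Here $M$ is a sum of integrals of predictable processes against the two compensated counting processes. The integrands are bounded on $[0,t]$, since $(R,x,m)$ takes finitely many values. Hence $\mathrm E\,V_{t\wedge T}\leqslant V_0$.

The paths of $V$ are right-continuous, so $V_T\geqslant1$ on $\{T\leqslant t\}$. Therefore $\mathbb P(T\leqslant t)\leqslant V_0$, and we let $t$ increase to $\tau$. □

## 4. PROOFS

### 4.1. Proof of the upper bound in Theorem 2

Let $\varepsilon=\lambda/\sqrt{ng}$ and $\mathcal B=\{|x-s|>\varepsilon\}$. We take $E_+=\{x>\varepsilon\}$, $E_-=\{s>\varepsilon\}$ and $h_\pm=\phi_\pm^R$, where
$$\phi_\pm=\Big(1\pm\frac\varepsilon s\Big)\Big(1\mp\frac\varepsilon x\Big)=1+\frac{\pm\varepsilon(x-s)-\varepsilon^2}{xs}.$$
When $R=0$ we set $h_\pm=1$. This covers the case $x=0$.

The resulting function $V$ is regular and $V_0=2(1-\lambda^2/n)^n$. If $\pm(x-s)>\varepsilon$, then the state is in $E_\pm$ and $h_\pm\geqslant1$. Thus $V\geqslant1$ on $\mathcal B$. As $\mathcal DV=\mathcal CV=0$ for $R=0$, we now assume $R\geqslant1$.

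*Control of $\mathcal DV$.* The sequences
$$\gamma_+(j)=\mathbf 1_{\{j>m\varepsilon\}}(1-m\varepsilon/j)^j,\qquad\gamma_-(j)=(1+m\varepsilon/j)^j,$$
with $\gamma_+(0)=0$ and $\gamma_-(0)=1$, are nondecreasing. Since $x=R/m$,
$$V=(1+\varepsilon/s)^R\gamma_+(R)+\mathbf 1_{\{s>\varepsilon\}}(1-\varepsilon/s)^R\gamma_-(R).$$
A death leaves $m$, $s$ and $\varepsilon$ unchanged, and
$$\mathcal D\big[(1\pm\varepsilon/s)^R\gamma_\pm(R)\big]=R\,(1\pm\varepsilon/s)^{R-1}\big[\gamma_\pm(R-1)-\gamma_\pm(R)\big].$$
Hence $\mathcal DV\leqslant0$.

*Control of $\mathcal CV$.* A censoring leaves $\phi_\pm$ and $E_\pm$ unchanged, and $-g\,\partial_g\varepsilon=\varepsilon/2$. Therefore
$$\mathcal C\phi_\pm^R=R\,\phi_\pm^{R-1}\Big(\frac\varepsilon2\,\partial_\varepsilon\phi_\pm+1-\phi_\pm\Big)=\mp R\,\phi_\pm^{R-1}\,\frac{\varepsilon(x-s)}{2xs}.$$
As $E_\pm=\{\phi_\pm>0\}$, we obtain
$$\mathcal CV=-\frac{R\,\varepsilon(x-s)}{2xs}\Big[\mathbf 1_{\{\phi_+>0\}}\phi_+^{R-1}-\mathbf 1_{\{\phi_->0\}}\phi_-^{R-1}\Big].$$
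The map $\phi\mapsto\mathbf 1_{\{\phi>0\}}\phi^{R-1}$ is nondecreasing, and $\phi_+-\phi_-$ has the sign of $x-s$. So $\mathcal CV\leqslant0$, and Lemmas 1 and 2 give the result. □

### 4.2. Proof of Theorem 3

The following observation motivates the construction but is not used in the proof. A Brownian bridge which stands at $z\in[-\lambda,\lambda]$, with time $s$ left, reaches $\pm\lambda$ with probability $\exp(-2\lambda(\lambda\mp z)/s)$. The sum of these two probabilities increases with $|z|$. A censoring shrinks $z=\sqrt m\,(x-s)$ towards $0$, so it lowers the sum. We correct this function for the skewness of the death process.

#### 4.2.1. Notations

The bound is trivial unless $\lambda^2>1/3$, which we assume. Set
$$y=ms,\qquad d=R-y,\qquad b=\sqrt{\lambda^2m+c},\qquad\mathcal B=\{|d|>b\}.$$
Since $d=m(F-\widehat F_n)$, we have to bound the probability of visiting $\mathcal B$.

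Let $E_+=\{R\vee y>b\}$ and $E_-=\{y>b\}\subset E_+$. For $\Sigma=R+2y>0$, define
$$u=\frac b\Sigma,\qquad\beta_0=b-\frac cb=\frac{\lambda^2m}b,\qquad\beta_\pm=\beta_0\pm\frac13+\frac u2,$$
$$h_\pm=\exp\Big(-\frac{6\beta_\pm\,(b\mp d)_+}\Sigma\Big).$$
On $E_+$ we have $m>b$ and $b<\Sigma\leqslant3m$. It follows that, on $E_+$,
$$\beta_0>\lambda^2>\tfrac13,\qquad0<u<1,\qquad bu\geqslant\lambda^2/3,\qquad b>1.59.\tag{5}$$
The last inequality comes from $b-2/b>1/3$ if $c=2$, and from $b=\beta_0>16$ if $c=0$.

In particular, $\beta_\pm>0$ on $E_+$. The function $V=\mathbf 1_{E_+}h_++\mathbf 1_{E_-}h_-$ is regular and does not depend on $g$. If $\pm d>b$, the state is in $E_\pm$ and $h_\pm=1$. So $V\geqslant1$ on $\mathcal B$. From now on, $|d|\leqslant b$.

#### 4.2.2. Control of $\mathcal CV$

We show that a censoring cannot increase $V$. If $R=1$, then $V=0$ after the censoring.

If $R\geqslant2$, let $m$ decrease continuously to $\rho m$, with $x$ and $s$ fixed and $R=mx\geqslant1$. Along this path $u$ increases, while $R/\Sigma$, $y/\Sigma$ and
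$$\theta=d/\Sigma,\qquad k=\lambda^2m/\Sigma$$
are constant. Thus the inequality $|\theta|\leqslant u$ persists, and the indicators of $E_\pm$ can only drop. Since $\beta_0=k/u$,
$$-\ln h_\pm=6k-2\theta+3u^2\mp(z_1-z_2),\qquad z_1=\frac{6k\theta}u,\quad z_2=(2-3\theta)u.\tag{6}$$
It remains to check that $V$ is nonincreasing in $u$ on $E_+\setminus E_-$ and on $E_-$.

On $E_+\setminus E_-$ we have $V=h_+$ and $0<\theta\leqslant u$. Hence $z_1>0$, $z_2\geqslant-3u^2$, and
$$u\,\frac{\mathrm d\ln V}{\mathrm du}=-6u^2-z_1-z_2<0.$$

On $E_-$ we have $V=2\,\mathrm e^{-6k+2\theta-3u^2}\cosh(z_1-z_2)$, so that
$$u\,\frac{\mathrm d\ln V}{\mathrm du}=-6u^2-(z_1+z_2)\tanh(z_1-z_2)\leqslant-6u^2+(z_2^2-z_1^2)_+.$$
Here $\Sigma\geqslant2b+1$. The function $(b-2/b)(2+1/b)$ is increasing, so (5) gives
$$\beta_0/u\geqslant(b-2/b)(2+1/b)>0.87>\sqrt3/2.$$
Consequently $z_1^2=36\beta_0^2\theta^2\geqslant27\theta^2u^2$, and
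$$z_2^2-z_1^2\leqslant\big((2-3\theta)^2-27\theta^2\big)u^2=\big(6-2(1+3\theta)^2\big)u^2\leqslant6u^2.$$
This proves that $\mathcal CV\leqslant0$.

#### 4.2.3. Reduction of the control of $\mathcal DV$

If $R=0$, then $y\leqslant b$ and $V=0$. Let $R\geqslant1$. A death cannot bring the state into $E_\pm$, so we treat each term of $V$ separately, at a state of $E_\pm$. Upper signs refer to $h_+$ and lower signs to $h_-$.

The coefficient $\beta_\pm$ increases when $R$ or $y$ decreases. Hence
$$\mathcal D(\mathbf 1_{E_\pm}h_\pm)\leqslant\mathcal Dh,\qquad h=\exp\big(-6\beta(b\mp d)/\Sigma\big),$$
where $\beta$ is frozen at the current value of $\beta_\pm$. Put
$$\xi=\frac{b\mp d}\Sigma\in[0,2u],\qquad p=1\pm\xi,\qquad\sigma=pu,\qquad\nu=\frac\beta{b-u},\qquad K=p(3-2p)(p\mp u).$$
Then
$$\frac{3y}\Sigma=p\mp u,\qquad\partial_y\xi=\pm\frac{3-2p}\Sigma,\qquad R=\frac{\Sigma K}{3p^2}\pm\frac bp,$$
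and a death changes $\xi$ by $\pm p/(\Sigma-1)$. With $a=6\beta p/(\Sigma-1)=6\nu\sigma$, it follows that
$$\frac{\mathcal Dh}h=\pm\frac{2\beta K}p+R\,(\mathrm e^{\mp a}-1).$$
Let $L(v)=\coth v-1/v$. Multiplying by $p/|\mathrm e^{\mp a}-1|$ and using
$$\frac1{|\mathrm e^{\mp a}-1|}=\frac1a\pm\frac{1\pm L(a/2)}2,$$
we find that $\mathcal Dh\leqslant0$ is equivalent to
$$K\Big[\beta\big(1\pm L(3\nu\sigma)\big)\mp\frac1{3p}\Big]\leqslant b.\tag{7}$$

We collect the facts needed to prove (7). Lambert's continued fraction $L(v)=v/(3+v^2/(5+\cdots))$ gives
$$\frac v{1+3v^2/5}\leqslant L(3v)\leqslant v\qquad(v>0).\tag{8}$$
From $p^2(3-2p)=1-(1+2p)\xi^2$ and $3-2p=1\mp2\xi$, we get
$$K=D-\Psi,\qquad D=1\mp\sigma+\sigma^2,\qquad\Psi=(\sigma-\xi)^2+2p\,\xi^2.\tag{9}$$
Let $N=\frac32u+\frac\xi{3p}$, so that $pN=\frac32(\sigma-\xi)+\frac{11}6\xi$. We shall see that $p>1/2$ in both cases. By the Cauchy–Schwarz inequality,
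$$p^2N^2\leqslant\Big(\frac94+\frac{121}{72p}\Big)\Psi.\tag{10}$$
Finally, let $\zeta=\beta-(b-u)=(\nu-1)(b-u)$. By the definition of $\beta_\pm$,
$$\zeta\mp\frac1{3p}=N-\frac cb\leqslant\frac{bN^2}8.\tag{11}$$
If $c=2$, the inequality in (11) is $(bN-4)^2\geqslant0$. If $c=0$, it follows from $bN\geqslant\frac32bu\geqslant\lambda^2/2\geqslant8$.

#### 4.2.4. Proof of (7) for $h_-$

Since $y>b$, we have $p=(3y-b)/\Sigma>2u\geqslant\xi=1-p$. Thus $1/2<p\leqslant1$, $u<p/2$, $\sigma<1/2$ and $K>0$. Moreover $\beta<b$ and $\Sigma-1>2b$, so $\nu\sigma=\beta p/(\Sigma-1)<1/2$.

We first check that $N^2\leqslant8\Psi$. For $p\geqslant3/4$ this follows from (10), because
$$\frac{16}9\Big(\frac94+\frac{121}{54}\Big)=\frac{1940}{243}<8.$$
For $1/2\leqslant p\leqslant3/4$ we have $8\Psi\geqslant16p(1-p)^2\geqslant3/4$. On the other hand, $N\leqslant\frac34p+\frac{1-p}{3p}$, and this convex function is below $3/4$ at both endpoints. The claim follows, and (11) yields
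$$\zeta+\frac1{3p}\leqslant b\Psi.\tag{12}$$

For $0<v\leqslant2/3$ we have $(1+v)(1+3v^2/5)\leqslant1+v+v^2$. Hence, by (8), $1-L(3v)\leqslant1/(1+v+v^2)$. The function $f(v)=v/(1+v+v^2)$ is concave on $[0,1]$. Bounding it by its tangent at $\sigma$, we get
$$\beta\big(1-L(3\nu\sigma)\big)\leqslant\frac{b-u}\sigma f(\nu\sigma)\leqslant\frac{b-u}D+\zeta\,\frac{1-\sigma^2}{D^2}.$$
Furthermore,
$$\frac1{3p}-\frac uD=\frac{(1-\sigma)^2}{3pD}=\frac{(1-\sigma)(1-\sigma^3)}{3pD^2}\leqslant\frac{1-\sigma^2}{3pD^2}.$$
By (12) and (9), the bracket in (7) is therefore at most
$$\frac bD+\frac{1-\sigma^2}{D^2}\Big(\zeta+\frac1{3p}\Big)\leqslant\frac bD+\frac{b\Psi}{D^2}\leqslant\frac b{D-\Psi}=\frac bK.$$

#### 4.2.5. Proof of (7) for $h_+$

Now $p\geqslant1$. Since $\beta>1/3$, the bracket in (7) is positive, and we may assume $K>0$. By (5),
$$\frac13+\frac52u<\frac{17}6<b+\frac cb,$$
which means that $\nu<2$. Also, (10) gives $N^2\leqslant4\Psi/p^2$. Using (8) and then (11), we obtain
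$$\begin{aligned}\beta\big(1+L(3\nu\sigma)\big)&\leqslant\beta(1+\nu\sigma)=(b-u)(1+\sigma)+\zeta(1+\sigma+\nu\sigma)\\&\leqslant(b-u)(1+\sigma)+(1+3\sigma)\Big(\frac1{3p}+\frac{b\Psi}{2p^2}\Big).\end{aligned}$$
As $\sigma/p=u$, inequality (7) will follow from
$$K(1+\sigma)+\frac{K(1+3\sigma)}{2p^2}\,\Psi\leqslant1.\tag{13}$$

By the Cauchy–Schwarz inequality, $\sigma^2\leqslant(1+\frac1{2p})\Psi$, so that $\sigma^3\leqslant(\sigma+u/2)\Psi$. Hence, by (9),
$$K(1+\sigma)=1+\sigma^3-(1+\sigma)\Psi\leqslant1-(1-u/2)\Psi.$$
Next,
$$\frac{K(1+3\sigma)}{p^2}=\Big(\frac1p+3u\Big)(3-2p)(p-u)\leqslant(1+3u)\,\frac{(3-2u)^2}8\leqslant2-u.$$
The last step holds because $u<1$ and
$$8(2-u)-(1+3u)(3-2u)^2=2+(5-3u)(2u-1)^2.$$
These two bounds give (13).

#### 4.2.6. Conclusion

We have shown that $\mathcal CV\leqslant0$ and $\mathcal DV\leqslant0$ outside $\mathcal B$. At time $0$ we have $\theta=0$ and $k=\lambda^2/3$, so (6) gives
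$$V_0\leqslant2\,\mathrm e^{-2\lambda^2-3u^2}\cosh(2u)\leqslant2\,\mathrm e^{-2\lambda^2}.$$
Theorem 3 follows from Lemmas 1 and 2. □

### 4.3. Proof of Theorem 1

Inequality (2) follows from Theorem 2, the event being empty when $\lambda\geqslant\sqrt n$. Inequality (4) is the case $c=0$ of Theorem 3.

For (3) we may assume $\lambda^4>2$. If $m_n(\widehat F_n-F)^2>\lambda^2$ at some point, then $m_n>\lambda^2$ there, and so
$$m_n^2(\widehat F_n-F)^2>(\lambda^2-2/\lambda^2)\,m_n+2.$$
We apply the case $c=2$ of Theorem 3 with $\lambda^2-2/\lambda^2$ in place of $\lambda^2$. □

### 4.4. Proof of Corollary 1

Take $C\geqslant0$ in (1), and apply (2) at $\lambda\sqrt2$. By a union bound, the tail for the weight $w(1-G)$ is at most $4.5\,\mathrm e^{-2\lambda^2+C\lambda}$. This is less than $2.5\,\mathrm e^{-2\lambda^2+(C+1)\lambda}$ for $\lambda\geqslant0.6$, and the latter bound exceeds $1$ for $\lambda<0.6$.

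For the converse, use the example of Section 2.1 and let $\lambda$ increase to $\sqrt n\,w(q)$. This gives
$$(1-q)^n\leqslant2.5\exp\big(-2n\,w(q)^2+C\sqrt n\,w(q)\big).$$
Take logarithms, divide by $n$ and let $n\to\infty$. □

## 5. CONCLUSION

### 5.1. Moderate values of $\lambda$

We do not know whether (4) holds for every $\lambda<4$. The process $\widehat F_n-F$ leaves the band upwards by a jump, and our proof draws no benefit from the overshoot. A function $V$ which takes it into account might remove the constant $c$ from Theorem 3.

### 5.2. The true weight

Theorem 2 leaves the best prefactor in (2) between $1$ and $2$. Inequality (2) gives Massart's bound for the weight $((1-G)/2)^{1/2}$, which exceeds $1-G$ only where $G>1/2$. Under lighter censoring, Corollary 1 relies on (1) and inherits its unspecified constant. Finally, [2] also proves a form of (1) which is maximal over the sample sizes $k\leqslant n$, whereas our results concern a fixed $n$.

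## APPENDIX A

### A.1. Proof of Lemma 1

We use the standard device of spreading each atom over an interval. Let $\alpha(t)$ be the sum of the masses of $F$ and $G$ at $t$, and let $\varphi(t)=t+2\sum_{v<t}\alpha(v)$. The intervals $[\varphi(t),\varphi(t)+2\alpha(t)]$ are disjoint and ordered like $t$. With independent uniform variables $U_i,U_i'$ on $]0,1[$, set
$$X_i'=\varphi(X_i)+\alpha(X_i)U_i,\qquad Y_i'=\varphi(Y_i)+\alpha(Y_i)(1+U_i').$$
These variables are independent and have continuous distribution functions $F'$ and $G'$. The $\delta_i$ are unchanged, and the new ranks are an admissible choice of the old ones.

For $t'=\varphi(t)+\alpha(t)$, we have $X_i'\leqslant t'$ if and only if $X_i\leqslant t$, and $Y_i'<t'$ if and only if $Y_i<t$. So $F$, $\widehat F_n$, $G^-$ and $\widehat G_n^-$ take at $t$ the values that their primed versions take at $t'$. We may thus assume $F$ and $G$ continuous. Almost surely, the $W_i$ are then distinct and lie in $]0,\tau[$.

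Consider Theorem 2 when $\tau$ is finite. If $G(\tau)=1$, the weighted deviation vanishes on $[\tau,+\infty[$. If $F(\tau)=1$, it is nonincreasing there and continuous at $\tau$. In both cases the supremum may be taken over $[0,\tau[$.

Consider now Theorem 3. The functions $\widehat G_n^-$ and $\widehat G_n$ differ only at censored observations, where $\widehat F_n-F$ is continuous. A strict violation of the band at such a point implies one just before it, so we may use $\widehat G_n$. From the largest observation onwards, either $\widehat G_n=1$ and there is no violation, or $\widehat F_n=1$, $\widehat G_n$ is constant and $|\widehat F_n-F|$ is nonincreasing. If there is a violation, there is therefore one in $[0,\tau[$. □
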